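# PINSKER BOUNDS AND ADAPTIVE TREND ESTIMATION WHEN THE COVARIANCE MATRIX IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trend of dimension $p$ is to be estimated, under Mahalanobis loss, from $n$ Gaussian replicates whose covariance matrix is entirely unknown. Prior knowledge bounds a weighted sum of squared Mahalanobis distances from the trend to nested subspaces. For bounded signal-to-noise ratio, we find the asymptotic minimax risk over every such ellipsoid as $p\to\infty$, uniformly in $n\ge3$. It is attained by averaging nested covariance-adjusted estimators. Their exact risk is the usual risk of linear shrinkage plus a penalty on the variation of the shrinkage vector. A single estimator can attain all of these bounds if and only if $\limsup p/n\le1$, and a corrected REACT estimator then does so. We also find the sharp minimax constant over Sobolev ellipsoids whenever $p/n$ has a finite positive limit. At $p=n$ the unnormalized minimax risk is asymptotic to $2/\log n$ for every order of smoothness.

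## 1. INTRODUCTION

When the noise covariance is known, Pinsker's theorem [13] gives the asymptotic minimax risk for a high-dimensional normal mean confined to an ellipsoid. Linear shrinkage attains it, and the shrinkage vector can be selected by minimizing estimated risk over monotone vectors (Beran and Dümbgen [2]). Beran [1] carried this REACT method over to replicated observations with unknown covariance matrix $\Sigma$. His theory needs an estimator of $\Sigma$ so accurate that its error has no first-order effect. For the sample covariance matrix he assumes $p^2/n\to0$. This paper determines what replaces Pinsker's bound when $\Sigma$ is arbitrary and $n$ bears no relation to $p$.

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $n\ge3$ and $\Sigma$ positive definite. Put $m=n-2$ and $S=\sum_l(x_l-\bar x)(x_l-\bar x)'$. The loss is
$$L_{n,p}(\hat\mu,\mu,\Sigma)=(n/p)(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu),\tag{1}$$
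and the risk $R_{n,p}$ is its expectation. The sample mean has risk 1. For a set $\Theta$ of pairs $(\mu,\Sigma)$, write $\mathcal M(\Theta)=\inf_{\hat\mu}\sup_\Theta R_{n,p}$, the infimum being over all estimators.

Fix a basis $u_1,\dots,u_p$ ordered from *roughest to smoothest*, which reverses the order used in [1]. All vectors are expressed in this basis. Let $V_k$ be the span of $u_{k+1},\dots,u_p$. Write $\Sigma=TT'$ with $T$ lower triangular with positive diagonal, and let $\xi=n^{1/2}T^{-1}\mu$. Then
$$\sum_{j\le k}\xi_j^2=n\min_{\mu_0\in V_k}(\mu-\mu_0)'\Sigma^{-1}(\mu-\mu_0).\tag{2}$$
Thus $\xi^2$ records how well the basis approximates the trend in the metric of the loss. Operations on vectors are coordinatewise, and $\operatorname{ave}$ denotes the average of the coordinates. For weights $\infty\ge a_1\ge\dots\ge a_p\ge1$, define
$$\mathcal E(r,a)=\{(\mu,\Sigma):\operatorname{ave}(a\xi^2)\le r\},\tag{3}$$
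where $a_i=\infty$ forces $\xi_i=0$. If $\Sigma$ were known, this would be a Pinsker ellipsoid. The sets in [1] use the symmetric square root of $\Sigma$ instead, and so require that $\Sigma^{-1/2}\mu$ have an economical expansion. Here economy is a property of the trend itself. The two formulations agree when the basis is orthonormal and diagonalizes $\Sigma$. We do not treat the symmetric-root sets.

Partition $\bar x$ and $S$ after the first $k$ coordinates. The covariance-adjusted estimator for the submodel $\mu\in V_k$ (Rao [14]) is
$$\hat\mu^{(k)}=\begin{pmatrix}0\\ \bar x_2-S_{21}S_{11}^{-1}\bar x_1\end{pmatrix},\qquad \hat\mu^{(0)}=\bar x.\tag{4}$$
Let $\mathcal F$ consist of the $f\in R^p$ that are constant over the indices $i\ge m$, which is no restriction if $p\le m$. Let $\mathcal F_M=\{f\in\mathcal F:0\le f_1\le\dots\le f_p\le1\}$. With $f_0=0$, the candidate estimators are
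$$\hat\mu(f)=\sum_{0\le k<\min(p,m)}(f_{k+1}-f_k)\,\hat\mu^{(k)},\qquad f\in\mathcal F.\tag{5}$$
For $p<n$ this is $\hat T\operatorname{diag}(f)\hat T^{-1}\bar x$, where $\hat T$ is the Cholesky factor of $S$. For $v\in R^p$ and $k<m$, define
$$\omega_k(v)=\frac{m+\sum_{j\le k}v_j}{m-k},\qquad d_k(v)=\omega_k(v)-\omega_{k-1}(v),\qquad d_0=1.\tag{6}$$
The risk of $\hat\mu(f)$ will be shown to equal $\rho(f,\xi^2)$ exactly, where
$$\rho(f,v)=\operatorname{ave}[f^2+(1-f)^2v]+\frac1p\sum_{1\le k<i\le p}(f_i-f_k)^2\,d_k(v).\tag{7}$$
Terms with $k\ge m$ are omitted. The first part of (7) is the risk function of [1] and [2]. The second part is the price of estimating $\Sigma$.

Our main theorem is that, for each $r>0$,
$$\lim_{p\to\infty}\ \sup_{n\ge3}\ \sup_a\Big|\mathcal M(\mathcal E(r,a))-\min_{f\in\mathcal F_M}\ \max_{v\ge0,\ \operatorname{ave}(av)\le r}\rho(f,v)\Big|=0.\tag{8}$$
So the candidates (5) cannot be improved asymptotically by any estimator, even when $S$ is singular. Minimizing an unbiased estimator of (7) attains the bound without knowledge of $r$ or $a$ when $\limsup p/n\le1$. Otherwise no estimator attains it for all $r$ and $a$.

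Earlier work on unknown covariance has mostly sought improvement over a given estimator, or optimality within a given family. James and Stein [7] improve on $\bar x$ when $p<n$, and Chételat and Wells [4] do so when $p>n$. Bodnar, Okhrin and Parolya [3] optimize linear combinations of $\bar x$ and a fixed target when $p/n$ converges. Kariya, Konno and Strawderman [9] shrink the covariance adjustment in the growth-curve model. Kariya, Giri and Perron [8] study equivariant estimation with a known standardized mean. Matsuda [11] proves a multivariate Pinsker theorem with known covariance. To our knowledge, none of this work yields a Pinsker bound in which ignorance of $\Sigma$ enters at first order.

We borrow the triangular-group reduction from [7] and [10], and step-down conditioning from Roy [15]. The view of monotone shrinkage as an average of nested fits is familiar from Hansen [6]. The plan of the adaptation argument comes from [1] and [2].

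Section 2 works through the case of a trend in a known subspace. Section 3 states the minimax and adaptation theorems, and Section 4 proves them.

## 2. A TREND IN A KNOWN SUBSPACE

For $1\le q\le p$, consider the ball
$$\mathcal B(r,q)=\{(\mu,\Sigma):\mu\in V_{p-q},\ (n/p)\mu'\Sigma^{-1}\mu\le r\}.$$
It is the ellipsoid whose last $q$ weights equal 1 and whose other weights are infinite. If $q/p\to b$ and $\Sigma$ is known, the minimax risk tends to $rb/(r+b)$. When $\Sigma$ is unknown, $b$ must be replaced by the number $\kappa=\kappa(q)$ given by
$$\frac1\kappa=\frac pm\Big[\frac{m-K}{p-K}+\sum_{i=1}^K\frac1{m+p+1-2i}\Big],\qquad K=\min(p-q,\,m-1).\tag{9}$$
Put $\psi_0=0$, $\psi_i=p\kappa/(m+p+1-2i)$ for $1\le i\le K$, and $\psi_{K+1}=p\kappa/(p-K)$. Define $\phi$ by
$$\phi_{k+1}-\phi_k=(1-k/m)(\psi_{k+1}-\psi_k)\quad(0\le k\le K),\qquad \phi_0=0,\tag{10}$$
and extend it as a constant. These increments are positive and sum to 1. Hence $\phi\in\mathcal F_M$ and $\phi_i=1$ for $i>K$. The denominators in (9) have the same form as those in the triangular covariance estimator of James and Stein [7].

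Theorem 3 will show that $\hat\mu(\phi)$ has risk exactly $\kappa$ whenever $\mu\in V_{p-q}$. If $p/n\to\gamma<\infty$ and $q/p\to b>0$, then (9) gives
$$\frac1\kappa\to\begin{cases}\dfrac{1-\gamma(1-b)}b+\dfrac\gamma2\log\dfrac{1+\gamma}{1-\gamma+2\gamma b}&\text{if }\gamma(1-b)<1,\\[3mm] \dfrac\gamma2\log\dfrac{\gamma+1}{\gamma-1}&\text{if }\gamma(1-b)\ge1.\end{cases}\tag{11}$$

The classical estimator $\hat\mu^{(p-q)}$ has limiting risk $b/[1-\gamma(1-b)]$ when $\gamma(1-b)<1$. For $b=.1$ the limiting risks are as follows.

| $\gamma$ | 0 | .5 | .9 | 1 | 2 |
|---|---|---|---|---|---|
| $\hat\mu^{(p-q)}$ | .100 | .182 | .526 | 1.000 | undefined |
| $\hat\mu(\phi)$ | .100 | .175 | .362 | .465 | .910 |

The better estimator gives positive weight to larger submodels, so it *leaves the subspace known to contain $\mu$*. At $\gamma=1$ the classical estimator gains nothing asymptotically over $\bar x$, while $\hat\mu(\phi)$ more than halves the risk. Once $\gamma(1-b)\ge1$, further economy of the basis brings no further gain.

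At the dimensions $n=25$, $p=8$ of the lumber-thickness study in [1], with $q=4$, formula (10) gives $\phi=(.156,.167,.179,.192,1,1,1,1)$. The exact risk on the subspace is $.587$, against $.605$ for the classical estimator. Neither figure depends on a covariance model.

## 3. MINIMAX ESTIMATION WITH ARBITRARY COVARIANCE

Subsection 3.1 gives the minimax bounds and the candidates that attain them when the ellipsoid is specified. Subsection 3.2 determines when the specification can be dispensed with.

**3.1. Minimax Bounds.**

**Theorem 1.** *For every $n\ge3$, $p$, $\mu$, $\Sigma$ and $f\in\mathcal F$, the risk of $\hat\mu(f)$ is $\rho(f,\xi^2)$.*

Like the known-covariance risk, $\rho$ is convex in $f$ and affine in $v$. The minimax risk among monotone candidates,
$$\nu(r,a)=\min_{f\in\mathcal F_M}\ \max_{v\ge0,\ \operatorname{ave}(av)\le r}\rho(f,v),\tag{12}$$
is therefore the value of a convex program.

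**Theorem 2.** *For every $r>0$,*
$$\lim_{p\to\infty}\ \sup_{n\ge3}\ \sup_{\infty\ge a_1\ge\dots\ge a_p\ge1}|\mathcal M(\mathcal E(r,a))-\nu(r,a)|=0.\tag{13}$$

**Theorem 3.** *For every $n\ge3$ and $1\le q\le p$, the estimator $\hat\mu(\phi)$ has risk $\kappa$ whenever $\mu\in V_{p-q}$. For the ball $\mathcal B(r,q)$, the value (12) is $r\kappa/(r+\kappa)$, attained by $f=r\phi/(r+\kappa)$. Consequently, as $p\to\infty$,*
$$\mathcal M(\mathcal B(r,q))-\frac{r\kappa}{r+\kappa}\to0$$
*uniformly in $n$ and $q$.*

Limit (13) is uninformative when the minimax risk tends to zero. For Sobolev classes we can give the sharp constant in that case too. Fix $\alpha,r>0$ and let
$$\mathcal S=\Big\{(\mu,\Sigma):\sum_{j=1}^pj^{2\alpha}\xi_{p+1-j}^2\le nr\Big\}.$$
Let $\Pi(s)$ be the linear minimax risk for estimating $\theta$, subject to $\sum j^{2\alpha}\theta_j^2\le r$, from independent observations $N(\theta_j,1/s)$. Set $\Pi(0)=r$. As $s\to\infty$ (see [13], [16]),
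$$\Pi(s)\sim[r(2\alpha+1)]^{1/(2\alpha+1)}\Big[\frac{\alpha}{(\alpha+1)s}\Big]^{2\alpha/(2\alpha+1)}.$$
The quantity $(p/n)\mathcal M$ is the minimax risk for the unnormalized loss $(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu)$.

**Theorem 4.** *Suppose that $p\to\infty$ and $p/n\to\gamma\in(0,\infty)$. Then*
$$\frac pn\,\mathcal M(\mathcal S)\sim\Big[\frac1{\Pi((n-p)_+)}+\Lambda\Big]^{-1},\qquad\Lambda=\frac12\log\frac{n+p}{|n-p|+1}.\tag{14}$$
*Candidates $\hat\mu(f)$ with $f\in\mathcal F_M$ attain this risk asymptotically.*

For $\gamma<1$, formula (14) is Pinsker's bound with sample size $n-p$. At $p=n$ it is asymptotic to $2/\log n$, whatever $\alpha$ and $r$ may be. For $\gamma>1$ it has a positive limit, so that no estimator is uniformly consistent. The formula also covers every transition between these regimes.

**3.2. When Adaptation Succeeds.** Let $w_0=1$ and, for $1\le k\le\min(p,n-1)$, let
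$$w_k=1+n\,\bar x_1'S_{11}^{-1}\bar x_1,\qquad t_k^2=w_k-w_{k-1},\tag{15}$$
with the partition made after coordinate $k$. Put
$$K_0=\min\{p,\ m-\lceil p^{1/2}\rceil-(p-m)_+\},\qquad\mathcal F_0=\{f\in\mathcal F_M:f_i=1\text{ for }i>K_0\}.$$
Define $\hat v_k=(m-k)t_k^2-w_{k-1}$ for $k\le K_0$, and $\hat v_k=0$ otherwise. Then $\omega_k(\hat v)=w_k$ for $k\le K_0$, and
$$\hat\rho(f)=\rho(f,\hat v)\tag{16}$$
is an unbiased estimator of the risk of $\hat\mu(f)$ for $f\in\mathcal F_0$. Let $\hat f$ minimize $\hat\rho$ over $\mathcal F_0$. The corrected REACT estimator is $\hat\mu_M=\hat\mu(\hat f)$. We compare it with the oracle risk $\tau(\xi^2)=\min_{f\in\mathcal F_M}\rho(f,\xi^2)$. Set $\kappa(0)=0$.

**Theorem 5.** *Suppose that $p\to\infty$ and $\limsup p/n\le1$. Let $W$ be either the loss of $\hat\mu_M$ or its estimated risk $\hat\rho(\hat f)$. For every $r>0$ there is a constant $C_r$ such that, for all large $p$,*
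$$\sup_{\operatorname{ave}(\xi^2)\le r}\mathrm E|W-\tau(\xi^2)|\le C_r\Big[\frac{\log p}{\min(p,\,m-K_0)^{1/2}}+\kappa(p-K_0)\Big].\tag{17}$$
*The right side tends to zero, and it is $O(p^{-1/2}\log p)$ if $\limsup p/n<1$. Hence*
$$\sup_a\Big[\sup_{\mathcal E(r,a)}R_{n,p}(\hat\mu_M,\mu,\Sigma)-\mathcal M(\mathcal E(r,a))\Big]\to0.$$

As in [1], asymptotic minimaxity here means that the difference of normalized risks tends to zero. We do not claim adaptation in the ratio sense of Theorem 4. The condition on $p/n$ cannot be relaxed.

**Theorem 6.** *Let $p\ge n$. If an estimator has risk at most $R_0$ at $\mu=0$ for all $\Sigma$, then its maximum risk over $\mathcal B(r,q)$ is at least*
$$r\Big(1-\Big[\frac{pR_0}{p-n+1}\Big]^{1/2}\Big)_+^2.\tag{18}$$
*Consequently, if $p\to\infty$ and $\limsup p/n>1$, then for any sequence $q$ no sequence of estimators is asymptotically minimax over $\mathcal B(r,q)$ for every $r>0$.*

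## 4. PROOFS

Sums over $k<i$ or $k\le K$ begin at $k=0$ unless a lower limit is shown. We set $f_0=0$ and $t_0=1$.

Let $J=\min(p,n-1)$ and $z=n^{1/2}T^{-1}\bar x\sim N_p(\xi,I)$. By Bartlett's decomposition, $T^{-1}S(T^{-1})'=GG'$, where $G$ is a $p\times J$ lower trapezoidal matrix independent of $z$. Its entries are independent, with $G_{kk}>0$, $G_{kk}^2\sim\chi^2_{n-k}$, and $G_{ik}\sim N(0,1)$ for $i>k$.

Define $t_1,\dots,t_J$ by $z_i=\sum_{k=1}^iG_{ik}t_k$ for $i\le J$. This agrees with (15). For $k>J$, put $t_k=G_{ik}=0$. Let
$$\eta_{i0}=z_i-\xi_i,\qquad\eta_{ik}=-G_{ik}t_k\quad(1\le k<i),\qquad y_i=\xi_i+\sum_{k<i}\eta_{ik}.$$
Then $y_i=G_{ii}t_i$ for $i\le J$. Given the first $i-1$ rows of $(z,G)$, the $\eta_{ik}$ are independent $N(0,t_k^2)$ variables, independent of $G_{ii}$.

**Lemma 1.** *For $k\le\min(p,m-1)$, the sequence $M_k=(m-k)[w_k-\omega_k(\xi^2)]$ is a martingale with $M_0=0$. If $K\le\min(p,m-4)$ and $h=K+\sum_{j\le K}\xi_j^2$, then*
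$$\mathrm E\max_{k\le K}M_k^2\le\frac{16h^2}{m-K}+32h.\tag{19}$$

*Proof.* Since $\mathrm EG_{kk}^{-2}=1/(m-k)$, the conditional mean of $t_k^2$ given the earlier rows is $(\xi_k^2+w_{k-1})/(m-k)$. This gives the martingale property.

By the distribution of Hotelling's statistic [12], $w_K-1$ is a ratio of independent variables. The numerator is noncentral chi-square with mean $h$ and variance at most $4h$. The denominator is $\chi^2_{d+2}$, where $d=m-K$. Hence
$$\mathrm EM_K^2\le\frac{d(h^2+4h)}{d-2}-h^2\le\frac{4h^2}d+8h.$$
Doob's inequality gives (19). ∎

**Proof of Theorem 1.** The $i$th coordinate of $n^{1/2}T^{-1}\hat\mu^{(k)}$ is $0$ for $i\le k$ and is $\xi_i+\sum_{j\le k}\eta_{ij}$ for $i>k$. Therefore the error vector $e=n^{1/2}T^{-1}(\hat\mu(f)-\mu)$ has coordinates
$$e_i=-(1-f_i)\xi_i+\sum_{k<i}(f_i-f_k)\eta_{ik}.\tag{20}$$
The loss is $|e|^2/p$. Condition on the earlier rows and use $\mathrm Et_k^2=d_k(\xi^2)$, which follows from Lemma 1. ∎

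We record some algebra. Let
$$\Phi_k=\sum_{i>k}(f_i-f_k)^2,\qquad B_k=\sum_{i>k}(f_i-f_k),\qquad A_i=\sum_{k<i}(f_i-f_k)d_k.$$
Then $\Phi_k-\Phi_{k+1}=(f_{k+1}-f_k)(B_k+B_{k+1})$. Summation by parts gives
$$p\rho(f,v)=\sum_i(1-f_i)^2v_i+\sum_{k<\min(p,m)}(\Phi_k-\Phi_{k+1})\,\omega_k(v).\tag{21}$$
Thus $\beta_j=p\,\partial\rho/\partial v_j$ satisfies $\beta_p=(1-f_p)^2$ and, for $j<\min(p,m)$,
$$\beta_j-\beta_{j+1}=(f_{j+1}-f_j)\Big[2-f_j-f_{j+1}+\frac{B_j+B_{j+1}}{m-j}\Big].\tag{22}$$
Also
$$A_{i+1}-A_i=(f_{i+1}-f_i)\,\omega_i.\tag{23}$$

Put $\pi_k=1/\omega_{k-1}-1/\omega_k$. The usual updating formulas for a weighted mean and sum of squares give, for every real $h$,
$$\sum_{k<i}(h-f_k)^2d_k=\omega_{i-1}(h-\bar f_i)^2+\sum_{k=1}^{i-1}\pi_kA_k^2,\qquad\bar f_i=\sum_{k=1}^{i-1}\pi_kA_k,\tag{24}$$
together with $A_i=\omega_{i-1}(f_i-\bar f_i)$. These identities hold for any positive weights $d_k$ with partial sums $\omega_k$.

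For $0\le K<\min(p,m)$, let $\mathcal F_K^*$ be the set of $f\in R^p$ that are constant over $i>K$. For such $f$, $\rho(f,v)$ depends on $v_{K+1},\dots,v_p$ only through $(1-f_p)^2\sum_{i>K}v_i$.

**Proof of Theorem 3.** Take $K$ as in (9), and let $f\in\mathcal F_K^*$ have $f_p=c$. At $v=0$ we have $\omega_k=m/(m-k)$ and $\pi_k=1/m$. Summing (24) over the rows gives
$$mp\,\rho(f,0)=\sum_{i=1}^K(m+p+1-2i)A_i^2+(p-K)(m-K)A_{K+1}^2,$$
while
$$mc=\sum_{i=1}^KA_i+(m-K)A_{K+1}.$$
By the Cauchy–Schwarz inequality, $\rho(f,0)\ge c^2\kappa$, with equality when $A_i=c\psi_i$. By (23), equality means that $f=c\phi$. For $v$ supported on the last $q$ coordinates,
$$\rho(c\phi,v)=(1-c)^2\operatorname{ave}(v)+c^2\kappa.$$
This proves the first assertion and shows that $\nu\le r\kappa/(r+\kappa)$.

For the reverse inequality, let $v$ be constant on the last $q$ coordinates and zero elsewhere, with $\operatorname{ave}(v)=r$. If $K=m-1$, then $\mathcal F=\mathcal F_K^*$. If $K=p-q$, delete from (7) the terms with $k>K$. Every remaining row $i>K$ is then the same function of its own $f_i$, so the minimum is attained in $\mathcal F_K^*$. In either case
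$$\rho(f,v)\ge\min_c[(1-c)^2r+c^2\kappa]=\frac{r\kappa}{r+\kappa}.$$
The final assertion will follow from Theorem 2, whose proof uses only what has just been established. ∎

**Lemma 2.** *For $f\in\mathcal F_M$ and $v,v'\ge0$,*
$$\rho(f,v+v')\le\Big(1+\frac1m\sum_iv_i'\Big)\rho(f,v)+\operatorname{ave}(v'),\tag{25}$$
$$\rho(\max(f,\phi),v)\le\rho(f,v)+\Big(1+\frac1m\sum_iv_i\Big)\kappa.\tag{26}$$

*Proof.* For monotone $f$, the coefficients of the $\omega_k$ in (21) are nonnegative. Moreover $\omega_k(v+v')\le(1+\sum v_i'/m)\,\omega_k(v)$. This gives (25).

Replacing $f$ by $\max(f,\phi)$ does not increase the terms $(1-f_i)^2v_i$. Each squared increment of $\max(f,\phi)$ is at most the sum of the corresponding squared increments of $f$ and of $\phi$. By the same comparison of the $\omega_k$, the increments of $\phi$ contribute at most $(1+\sum v_i/m)\rho(\phi,0)$. This gives (26). ∎

The next two lemmas reduce lower bounds over all estimators to the minimization of a random quadratic function.

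**Lemma 3.** *Consider one or two sets of the form (3), allowing $r=0$. Given any estimator, there is another whose maximum risk on each set is no larger and whose error vector has the form (20). Here $f$ is a measurable function of $t=(t_1,\dots,t_J)$, with $f_i$ constant over $i\ge n$.*

*Proof.* The first step is a Hunt–Stein argument (cf. Kiefer [10]). By sufficiency and convexity, we may consider nonrandomized estimators $\delta(\bar x,S)$. The invertible lower triangular matrices $\Psi$ form a solvable group, acting by $(\bar x,S)\mapsto(\Psi\bar x,\Psi S\Psi')$. This action preserves the loss and changes only the signs of $\xi$.

Let $\mathcal D$ be the set of estimators that obey the given risk bounds, at least one of which may be assumed finite. All laws in the model are mutually absolutely continuous, and $(0,I)$ belongs to each parameter set. By Fatou's lemma, $\mathcal D$ is a closed, bounded, convex subset of $L^2$ of the law at $(0,I)$. It is therefore weakly compact.

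The affine maps $\delta\mapsto\Psi^{-1}\delta(\Psi\,\cdot)$ preserve $\mathcal D$ and preserve convergence in probability, which on $\mathcal D$ implies weak convergence. Inverse images of closed half-spaces are thus closed and convex, so the maps are weakly continuous. A solvable group of continuous affine maps of a nonempty compact convex set in a locally convex space has a common fixed point (Day [5]). Replace such a fixed point, at each sample point, by the Haar-essential value of $\Psi^{-1}\delta(\Psi\,\cdot)$, or by zero if there is none. By Fubini's theorem this changes $\delta$ only on a null set, and it makes $\delta$ exactly equivariant.

We may now take $T=I$. If $p<n$, equivariance gives $n^{1/2}\delta=Gg(t)$ for some function $g$. If $p\ge n$, the matrix $(G,\,z-Gt)$ almost surely forms the first $n$ columns of a group element $\Psi$. Applying $\Psi^{-1}$ moves the data to a point that depends only on $t$ and is fixed by $\operatorname{diag}(I_n,2I_{p-n})$. The last $p-n$ coordinates of $\delta$ must vanish at that point. Hence
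$$n^{1/2}\delta=Gg(t)+c(t)(z-Gt).$$
In both cases put $f_k=g_k/t_k$ for $k\le J$, and put $f_i=c$ for $i\ge n$. The $i$th coordinate of $n^{1/2}\delta$ is then $f_iy_i-\sum_{k<i}f_k\eta_{ik}$, which is (20). ∎

Now give the $\xi_i$ independent normal priors, possibly degenerate, with $\mathrm E\xi_i^2=v_i$ and with mean zero for $i\le J$. Let $\mathcal G$ be generated by $(y_i,G_{ii})$ for $i\le J$, so that $t$ is $\mathcal G$-measurable. Define
$$P_i(f)=(1-f_i)^2v_i+\sum_{k<i}(f_i-f_k)^2t_k^2,\qquad D_i(f)=\sum_{k<i}(f_i-f_k)t_k^2-(1-f_i)v_i.$$
For $i\le J$, let $\sigma_i^2=v_i+w_{i-1}$ and $\chi_i=y_i/\sigma_i$. Each $\chi_i$ is standard normal and independent of $G_{ii}$ and of the earlier rows.

**Lemma 4.** *For an estimator as in Lemma 3,*
$$\mathrm E(e_i^2\mid\mathcal G)=\begin{cases}P_i+(\chi_i^2-1)D_i^2/\sigma_i^2,&i\le J,\\ P_i,&i>J.\end{cases}\tag{27}$$
*If $K\le J$ and $i>K$, then*
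$$\mathrm E(e_i^2\mid\mathcal G)\ge\min_h\Big[(1-h)^2v_i+\sum_{k\le K}(h-f_k)^2t_k^2\Big].\tag{28}$$
*If $\mathcal A$ is the event that $\xi$ satisfies the constraint defining an ellipsoid, then the maximum risk over that ellipsoid is at least*
$$p^{-1}\mathrm E\Big[\mathrm E(|e|^2\mid\mathcal G)\,\big(1-[3\Pr(\mathcal A^c\mid\mathcal G)]^{1/2}\big)_+\Big].\tag{29}$$

*Proof.* The law of row $i$ given the earlier rows depends on them only through $t_1,\dots,t_{i-1}$. Given $\mathcal G$, the rows are therefore independent. The vector $(\xi_i,\eta_{i0},\dots,\eta_{i,i-1})$ has the law of independent normal variables, conditioned on their sum $y_i$ if $i\le J$.

Before that conditioning, with $f$ and $t$ held fixed, $e_i$ has second moment $P_i$ and covariance $D_i$ with $y_i$. This gives (27). For $i\le J$, the conditional variance of $e_i$ is the minimum over $h$ of the unconditioned variance of $hy_i-\xi_i-\sum_{k<i}f_k\eta_{ik}$. This gives (28), which is immediate for $i>J$.

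Conditional normality and Minkowski's inequality give $\mathrm E(|e|^4\mid\mathcal G)\le3[\mathrm E(|e|^2\mid\mathcal G)]^2$. The maximum risk is at least $p^{-1}\mathrm E|e|^21_{\mathcal A}$. Applying the conditional Cauchy–Schwarz inequality on $\mathcal A^c$ yields (29). ∎

We next find a least favorable vector of prior variances. Fix $0\le K<\min(p,m)$ and put $N=p-K$.

**Lemma 5.** *Let $\infty\ge\tilde a_1\ge\dots\ge\tilde a_p\ge1$ be constant over $i>K$. Let $\mathcal V$ be the set of $v\ge0$ that are constant over $i>K$ and satisfy $\operatorname{ave}(\tilde av)\le r$. Then $\rho$ has a saddle point $(f,v)$ on $\mathcal F_K^*\times\mathcal V$, with $f\in\mathcal F_M$ and*
$$\max_iv_i\le(1+rp/N)\,\omega_K(v).$$

*Proof.* Truncating $f$ to $[0,1]^p$ does not increase $\rho$. The minimax theorem therefore gives a saddle point with $f\in[0,1]^p$ at which the gradient along $\mathcal F_K^*$ vanishes. Since $d_j=(v_j+\omega_{j-1})/(m-j)$, this condition reads
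$$A_j=(1-f_j)v_j+B_jd_j=C_jv_j+\frac{B_j\omega_{j-1}}{m-j},\qquad C_j=1-f_j+\frac{B_j}{m-j},\tag{30}$$
for $1\le j\le K+1$. For $j=K+1$, the terms containing $B_j$ are to be read as zero.

Suppose that $f$ is not monotone, and let $j\le K$ be the largest index with $f_j>f_{j+1}$. Then $B_{j+1}\ge0$, $C_{j+1}\ge0$ and $B_j<B_{j+1}$.

If $v_j>0$, then $\beta_j\ge\beta_{j+1}$. Otherwise we could increase $\rho$ within $\mathcal V$ by moving mass from $j$ to $j+1$, spreading it over the last block if $j=K$. The bracket in (22) is therefore nonpositive. It equals
$$C_j+(1-f_{j+1})+\frac{B_{j+1}}{m-j},$$
so $C_j\le0$. Thus $C_jv_j\le0$ whether or not $v_j>0$, and (30) gives
$$A_j\le\frac{B_j\omega_{j-1}}{m-j}\le\frac{B_{j+1}\omega_j}{m-j-1}\le A_{j+1}.$$
This contradicts (23). Hence $f\in\mathcal F_M$.

Finally, (30) gives $(1-f_j)v_j\le A_j\le\omega_K$ and $(1-f_p)v_p=A_{K+1}\ge f_p$. It follows that $1-f_j\ge1/(1+v_p)$. Since $v_p\le rp/N$, the bound on $v_j$ follows. ∎

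For $f\in\mathcal F_K^*$, define the random quadratic function
$$Q(f)=\sum_{i=1}^pP_i(f)+\sum_{i=1}^K(\chi_i^2-1)D_i(f)^2/\sigma_i^2.$$
It involves only the first $K$ rows of the data.

**Lemma 6.** *Suppose that $p\to\infty$ while $N/p$ and $(m-K)/\max(m,p)$ stay bounded away from zero. Let $(f^*,v)$ be the saddle point of Lemma 5 for a fixed $r$, and let $\xi_i\sim N(0,v_i)$ for $i\le K$. Then*
$$\min_{f\in\mathcal F_K^*}Q(f)\ge p\rho(f^*,v)-o_P(p).$$

*Proof.* The assumptions imply $p=O(m)$ and $\omega_K(v)=O(1)$. By Lemma 5, $\max v_i=O(1)$. Apply (19) conditionally on $\xi$, and apply Kolmogorov's inequality to the partial sums of $\xi_j^2-v_j$. This gives
$$\Delta:=\max_{k\le K}|w_k-\omega_k(v)|=O_P(p^{1/2}/m),\qquad\mathrm Ew_K^2=O(1).$$
Chernoff's bound gives $\max_{1\le k\le K}|G_{kk}^2/(m-k)-1|=o_P(1)$.

Evaluate all quantities at $f^*$. Because $f^*$ is monotone, summation by parts shows that replacing each $t_k^2$ by $d_k(v)$ changes $P_i$ and $D_i$ by at most $\Delta$. Also $|D_i|\le\sigma_i^2$. The second sum in $Q$ is therefore a martingale of size $O_P(p^{1/2})$, and
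$$Q(f^*)=p\rho(f^*,v)+o_P(p).\tag{31}$$

For $1\le k\le K$, use $\chi_k^2=G_{kk}^2t_k^2/\sigma_k^2$ to obtain
$$\frac12\frac{\partial Q}{\partial f_k}=t_k^2\Gamma_k,\qquad\Gamma_k=\frac{G_{kk}^2D_k}{\sigma_k^2}-B_k-\sum_{k<i\le K}(\chi_i^2-1)\frac{D_i}{\sigma_i^2}.$$
By (30), the deterministic counterpart of $D_k/\sigma_k^2$ is $B_k/(m-k)$. The two differ by at most $2\Delta$. Since $0\le B_k\le p$,
$$\Big|\frac{G_{kk}^2D_k}{\sigma_k^2}-B_k\Big|\le2G_{kk}^2\Delta+p\Big|\frac{G_{kk}^2}{m-k}-1\Big|=o_P(p)$$
uniformly in $k$. By Doob's inequality, the last sum in $\Gamma_k$ is uniformly $O_P(p^{1/2})$. Thus $\max_k|\Gamma_k|=o_P(p)$. Let $\Gamma_*$ be half the derivative of $Q$ with respect to the common value of the last block. By (30), $|\Gamma_*|\le N\Delta=o_P(p)$.

The contribution of each row $i\le K$ to $Q$ is convex in $f$, being the conditional second moment of an affine function. The other rows show that, for an increment $\delta\in\mathcal F_K^*$, the quadratic part of $Q$ is at least
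$$N\Big[\delta_p^2+\sum_{k=1}^Kt_k^2(\delta_k-\delta_p)^2\Big].$$
The linear part is
$$2\sum_{k=1}^Kt_k^2\Gamma_k(\delta_k-\delta_p)+2\delta_p\Big(\Gamma_*+\sum_{k=1}^Kt_k^2\Gamma_k\Big).$$
Completing squares and using $w_K=O_P(1)$ gives
$$Q(f^*)-\min Q\le\frac1N\Big[\sum_{k=1}^Kt_k^2\Gamma_k^2+\Big(\Gamma_*+\sum_{k=1}^Kt_k^2\Gamma_k\Big)^2\Big]=o_P(p).$$
Together with (31), this proves the lemma. ∎

**Proof of Theorem 2.** Theorem 1 gives $\mathcal M\le\nu\le1$. It suffices to prove $\mathcal M\ge\nu-o(1)$ along every sequence of $(n,p,a)$ for which $p\to\infty$ and $p/n\to\gamma\in[0,\infty]$. By Lemma 3, we need consider only estimators of the form described there.

*The case $\gamma=\infty$.* Take $\xi_p^2=rp/a_p$ and all other $\xi_i=0$. By (27), the rows $i\ge n$ contribute risk at least
$$\frac{p-n+1}p\min_c\Big[(1-c)^2\frac r{a_p}+c^2\Big].$$
Constant shrinkage vectors show that this minimum is at least $\nu$.

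When $\gamma<\infty$, we may replace every weight exceeding $p^{1/2}$ by $\infty$. This shrinks the parameter set and, by (25), changes $\nu$ by $O(p^{-1/2})$. Fix $\epsilon\in(0,1)$. In each remaining case we choose $K$ and $\tilde a$, and let $(f^*,v)$ be the saddle point of Lemma 5 for radius $(1-\epsilon)r$. Put $\rho^*=\rho(f^*,v)\le1$. Since $\rho$ is affine in its second argument with nonnegative constant term,
$$\rho(f^*,v')\le\rho^*/(1-\epsilon)\qquad\text{whenever }v'\ge0,\ \operatorname{ave}(\tilde av')\le r.\tag{32}$$

*The case $\gamma\le1$.* Take $N=\lceil\epsilon p\rceil$ and $\tilde a_i=a_{\min(i,K+1)}$. The hypotheses of Lemma 6 hold. Use the prior $\xi_i\sim N(0,v_i)$. The mean of $\operatorname{ave}(a\xi^2)$ is at most $(1-\epsilon)r$. Its variance is $O(p^{-1/2})$, because $\max a_iv_i=O(p^{1/2})$. Hence $\Pr(\mathcal A)\to1$.

The right side of (28) is the same for all $i>K$. Therefore $\mathrm E(|e|^2\mid\mathcal G)\ge\min Q$ for every estimator under consideration. Lemma 6 and (29) give $\mathcal M\ge\rho^*-o(1)$.

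Let $\phi$ be the vector (10) for $q=N$. The risk of $\max(f^*,\phi)$ does not depend on the last $N$ coordinates of $\xi$. Setting those coordinates to zero and using (26) and (32) gives
$$\nu\le\frac{\rho^*}{1-\epsilon}+\Big(1+\frac{rp}m\Big)\kappa(N).$$
By (11), the limit of $\kappa(N)$ tends to zero with $\epsilon$ for every $\gamma\le1$. This settles the case.

*The case $1<\gamma<\infty$.* Take $K=\lfloor(1-\epsilon)m\rfloor$, with $\tilde a_i=a_i$ for $i\le K$ and $\tilde a_i=a_p$ for $i>K$. Since $\tilde a\le a$, (32) gives $\nu\le\rho^*/(1-\epsilon)$.

Let $\xi_i\sim N(0,v_i)$ for $i\le K$, let $\xi_i=0$ for $K<i<p$, and fix $\xi_p=(Nv_p)^{1/2}$. Again $\Pr(\mathcal A)\to1$. By (27), the rows $i\ge n$ contribute at least
$$Nv_p(1-f_p)^2+(p-n+1)\sum_{k\le K}(f_p-f_k)^2t_k^2.$$
Discarding the rows $K<i<n$, we obtain
$$\mathrm E(|e|^2\mid\mathcal G)\ge\frac{p-n+1}N\min Q.$$
The factor in front tends to $(\gamma-1)/(\gamma-1+\epsilon)$. Apply Lemma 6 and (29), and let $\epsilon\to0$. ∎

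**Proof of Theorem 4.** Put $s=n-p$. Passing to subsequences, we may assume one of the following:

(i) $\gamma>1$;

(ii) $\gamma\le1$ and $s\to\infty$;

(iii) $\gamma=1$ and $s$ is bounded above.

In case (ii) we use Pinsker's solution ([13], [16]). There is a number $k_s\asymp s^{1/(2\alpha+1)}$ such that $\theta_j^2=s^{-1}[(k_s/j)^\alpha-1]_+$ satisfies
$$\sum j^{2\alpha}\theta_j^2=r,\qquad\Pi(s)=\sum\frac{\theta_j^2}{1+s\theta_j^2}\asymp\frac{k_s}s.$$
The linear minimax coefficients are $[1-(j/k_s)^\alpha]_+$.

*Lower bound.* In case (i), $\mathcal S$ contains $\mathcal B(nr/p,1)$, and $n/(p\kappa(1))-\Lambda\to0$. The bound follows from Theorem 3.

In the other cases, use a centered normal prior with $v_i=0$ for $i\le K$, where $K<\min(n,p)$ and $n-K\to\infty$. Apply (24) with weights $t_k^2$, so that now $\pi_k=1/w_{k-1}-1/w_k$ and $D_k$ takes the place of $A_k$. For $i\le K$, equation (27) gives
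$$\mathrm E(e_i^2\mid\mathcal G)=\sum_{k=1}^{i-1}\pi_kD_k^2+\frac{\chi_i^2D_i^2}{w_{i-1}},\qquad\frac{\chi_i^2}{w_{i-1}}\ge G_{ii}^2\pi_i.$$
Use (28) for $i>K$, and put $Y=\sum_{i>K}v_iw_K/(v_i+w_K)$. Summing over rows and applying the Cauchy–Schwarz inequality gives
$$\mathrm E(|e|^2\mid\mathcal G)\ge\sum_{i=1}^K(G_{ii}^2+p-i)\pi_iD_i^2+Y\Big(1-\sum_{i=1}^K\pi_iD_i\Big)^2\ge\Big[\sum_{i=1}^K\frac{\pi_i}{G_{ii}^2+p-i}+\frac1Y\Big]^{-1}.$$

The ratios $w_{i-1}/w_i=G_{ii}^2/(G_{ii}^2+\chi_i^2)$ are independent beta variables. Hence $(\pi_1,\dots,\pi_K,1/w_K)$ is Dirichlet with parameters $(\frac12,\dots,\frac12,\frac{n-K}2)$. In particular $n/w_K=(1+o_P(1))(n-K)$. The variables $n\pi_i$ have mean 1, variance at most 2, and negative correlations. Furthermore,
$$\sum_{i=1}^K\frac1{n+p-2i}\le\Lambda+1,$$
and Chernoff's bound gives $\max_{i\le K}|G_{ii}^2/(n-i)-1|=o_P(1)$. It follows that
$$n^{-1}\mathrm E(|e|^2\mid\mathcal G)\ge\big[(1+o_P(1))\Lambda+O_P(1)+n/Y\big]^{-1}.\tag{33}$$

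In case (ii), take $K=p-\lceil k_s\rceil$ and $v_{p+1-j}=(1-\epsilon)n\theta_j^2$. Then $n-K\sim s$, so $Y/n\ge(1-\epsilon-o_P(1))\Pi(s)$. Since $\max_jj^{2\alpha}\theta_j^2\to0$, the prior probability of $\mathcal S$ tends to 1.

In case (iii), $\Lambda\to\infty$ and the right side of (14) is asymptotic to $1/\Lambda$. Take $K=\min(n,p)-\lceil\Lambda^{1/2}\rceil$, with $v_p=n\Lambda^{-1/2}$ and all other $v_i=0$. The prior probability of $\mathcal S$ tends to 1, and $n/Y=O_P(\Lambda^{1/2})$.

In both cases (33) and (29) give the lower bound, after letting $\epsilon\to0$ in case (ii).

*Upper bound.* Let $q\to\infty$, and take $K$, $\kappa$ and $\phi$ from (9) and (10). On $\mathcal S$ we have $\sum_{i\le K}\xi_i^2\le nrq^{-2\alpha}$. Hence (25) gives, uniformly on $\mathcal S$ and for $c\in[0,1]$,
$$\frac pn\rho(c\phi,\xi^2)\le(1+o(1))\Big[(1-c)^2r+c^2\frac{p\kappa}n\Big]+rq^{-2\alpha}.\tag{34}$$
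In case (i), take $q=\lceil p^{1/2}\rceil$ and optimize over $c$.

When $\gamma=1$, take $q=\max(s,\lceil\Lambda^{1/\alpha}\rceil)$ and $c=1$. By (9),
$$\frac n{p\kappa}\ge\frac12\log\frac{n+p-1}{|s|+2q+5}\ge\Lambda-O(\log\Lambda).$$
Thus (34) is at most $(1+o(1))/\Lambda$. This settles case (iii).

In case (ii), let $g_{p+1-j}=[1-(j/k_s)^\alpha]_+$. For $i=p+1-j$, row $i$ of $p\rho(g,\xi^2)$ is at most $(1-g_i)^2\xi_i^2+g_i^2\omega_{i-1}$, and
$$\omega_{i-1}\le\frac{n(1+rj^{-2\alpha})}{s-1}.$$
Since $\sum g_i^2\asymp k_s$ and $\sum_{j\le k_s}j^{-2\alpha}=o(k_s)$, we obtain $(p/n)\rho(g,\xi^2)\le(1+o(1))\Pi(s)$ uniformly on $\mathcal S$. This suffices when $\gamma<1$.

If $\gamma=1$, use $\lambda\phi+(1-\lambda)g$ with $\lambda\in[0,1]$. Note that $k_s=o(q)$ and $K=p-q$. By (20), the expected inner product of the error vectors for $\phi$ and $g$ is at most
$$\sum_{i\le K}\xi_i^2+k_s\sum_{k\le K}(1-\phi_k)d_k(\xi^2).$$
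The last sum equals $\sum_{k\le K}(\phi_{k+1}-\phi_k)\omega_k(\xi^2)$, which is at most $(1+o(1))\psi_{K+1}=(1+o(1))p\kappa/q$. After division by $n$, the inner product is therefore
$$O\big(q^{-2\alpha}+\Pi(s)/\Lambda\big)=o\big(\min\{\Pi(s),1/\Lambda\}\big).$$
Minimizing $\lambda^2/\Lambda+(1-\lambda)^2\Pi(s)$ over $\lambda$ gives (14). ∎

**Proof of Theorem 5.** Write $K=K_0$ and $\zeta=p/\min(p,m-K)^{1/2}$. Constants may depend on $r$. For large $p$ we have $p\le2m$, $m-K\ge4$, and
$$p-l\le2(m-l)\qquad(l\le K).\tag{35}$$
By (19), $M^*=\max_{k\le K}|M_k|$ has $L^2$ norm $O(\zeta)$.

First consider the estimated risk. We have $\sum_{j\le k}(\hat v_j-\xi_j^2)=M_k$ for $k\le K$. For $f\in\mathcal F_0$, relations (22) and (35) show that $\beta_j$ is nonnegative and nonincreasing, with $\beta_1\le7$. Also $\beta_j=0$ for $j>K$. Summation by parts gives
$$p\sup_{f\in\mathcal F_0}|\hat\rho(f)-\rho(f,\xi^2)|\le7M^*.\tag{36}$$

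Next consider the loss. Each candidate with $f\in\mathcal F_0$ is a convex combination of $\hat\mu^{(0)},\dots,\hat\mu^{(K)}$, where $\hat\mu^{(p)}=0$. Let $e^{(k)}$ denote their error vectors. The largest deviation of $|e|^2$ from its mean over $\mathcal F_0$ is at most the largest deviation of the inner products $\langle e^{(k)},e^{(l)}\rangle$ from their means.

Put $U_{ik}=\sum_{j\le k}\eta_{ij}$. For $k\le l\le K$,
$$\langle e^{(k)},e^{(l)}\rangle-\mathrm E\langle e^{(k)},e^{(l)}\rangle=-\sum_{k<i\le l}\xi_iU_{ik}+\sum_{i>l}(U_{ik}U_{il}-w_k)+(p-l)(w_k-\omega_k).$$
The last term is at most $2M^*$ in absolute value. Given the first $k$ rows, the first sum is centered normal with variance at most $rpw_k$. Given the first $l$ rows, the second is a sum of independent centered products of normal variables whose variances are at most $w_l$.

Divide these two sums by $(rpw_k)^{1/2}$ and $(p-l)^{1/2}w_l$ respectively, omitting empty sums. By Bernstein's inequality, the quotients have uniformly bounded subexponential norms. Their maximum over $k$ and $l$ thus has $L^2$ norm $O(\log p)$.

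Now $(m-l)w_l\le m+rp+M^*$ for all $l\le K$. Treating $m\ge2p$ and $m<2p$ separately and using (35), we find that the maximum of the divisors has $L^2$ norm $O(\zeta)$. Therefore
$$\mathrm E\sup_{f\in\mathcal F_0}|L_{n,p}(\hat\mu(f),\mu,\Sigma)-\rho(f,\xi^2)|=O(\zeta\log p/p).\tag{37}$$

By (26), the minimum of $\rho(\cdot,\xi^2)$ over $\mathcal F_0$ lies between $\tau(\xi^2)$ and $\tau(\xi^2)+(1+2r)\kappa(p-K)$. Combining this with (36), (37) and the definition of $\hat f$ proves (17).

The first term in (17) tends to zero because $m-K\ge p^{1/2}$. The second vanishes if $K=p$. Along any subsequence with $K<p$, we have $p/m\to1$ and $m+p-2K=o(p)$, so the sum in (9) diverges and $\kappa(p-K)\to0$. If $\limsup p/n<1$, then eventually $K=p$ and $p=O(m-p)$, which gives the stated rate.

Finally, $\tau(\xi^2)\le\nu(r,a)$ on $\mathcal E(r,a)$. Theorem 2 completes the proof. ∎

**Proof of Theorem 6.** Apply Lemma 3 to the sets $\{\mu=0\}$ and $\mathcal B(r,q)$. The coefficient $c=f_p$ is a function of $t$, and $t$ depends only on the first $n-1$ rows. Hence $c$ has the same law at $\xi=0$ as at $\xi=(0,\dots,0,(rp)^{1/2})$.

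At the first point, (27) gives $pR_0\ge(p-n+1)\mathrm Ec^2$. At the second point, the risk is at least
$$r\,\mathrm E(1-c)^2\ge r\big(1-[\mathrm Ec^2]^{1/2}\big)_+^2.$$
This proves (18).

Suppose that a sequence of estimators were asymptotically minimax over $\mathcal B(r,q)$ for every $r>0$. Constant shrinkage shows that $\mathcal M(\mathcal B(r,q))\le r/(1+r)$. Since $r$ may be arbitrarily small, the maximum risk at $\mu=0$ must tend to zero. Along a subsequence on which $p/n$ stays above a constant greater than 1, the bound (18) then tends to $r$. This exceeds $r/(1+r)$, a contradiction. ∎
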